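# A Global Spectral Theory of Gating-Induced Regime Switching Across Layers and Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation of a Transformer representation may contract when attention weights are frozen and expand when they are allowed to respond. Do and Thai characterize this *gating-induced regime switch* at one operating point, inside a contractive subspace chosen in advance. We remove both restrictions. To any $L$ operating points we attach a spectral integer $r$, the **switching index**. We prove that the largest subspace switching at all of them has dimension $d_\star$ with $r/L-3<d_\star\le r$. More precisely, $r\ge L(k+1)$ guarantees a switching subspace of any even dimension $k$, and this threshold is optimal within a factor of two. The proof rests on a new theorem about common positive subspaces of $2L$ quadratic forms. Its Hermitian version extends Karow's max–min principle for two forms and is exactly sharp for four. For one operating point, Karow's principle gives $d_\star=r$ and the exact reversal severity. Finally, under explicit indefiniteness and independence conditions, we show for every $L$ that $d_\star$ equals the smallest gating rank, however weak the gating is.

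## 1 Introduction

An intervention on a hidden representation is usually meant to be reused. A steering vector, for instance, is applied to many prompts and passes through many layers. Its effect depends on which perturbations attention amplifies, and on whether they remain the same from one operating point to the next.

Do and Thai [1] isolate one source of amplification: a direction that value transport contracts can expand once query and key gating are included. Their main theorem decides whether such a direction exists in a given transport-contractive subspace $\mathcal S$. They also find the largest switching subspace of $\mathcal S$ and give a lower bound on the strongest contraction that can be reversed.

The contracted directions, however, form a cone that is usually not a subspace. A test on $\mathcal S$ can report no switching even when a subspace of half the ambient dimension switches (Section 6). Separate tests at several operating points also cannot certify that one direction switches at all of them. We therefore ask: ***how large is the largest subspace that switches at every one of several operating points, and can spectral data certify its size?***

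Our approach treats each contraction requirement and each expansion requirement as a quadratic form, and counts the positive eigenvalues of their least favorable convex combination. The contributions are the following.

- We prove a global criterion for any number of operating points and any prescribed contraction and expansion margins (Theorem 1). It contains Theorems 1 and 3 of [1]. Its main ingredient is a new result on systems of quadratic forms (Theorem 2).
- We construct attention sublayers showing that the threshold in the criterion cannot be lowered by more than a factor of two (Theorem 3).
- We compute the reversal severity exactly at one operating point (Corollary 1). We also compute the switching dimension exactly at any number of operating points in a low-rank regime (Theorem 4).

## 2 Related Work

**Regime switching in attention.** The transport–gating decomposition used below, the definition of switching and the notion of severity are taken from [1]. That paper leaves the exact severity undetermined and names the multilayer case as future work.

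**Two quadratic forms.** Yuan's lemma [2], a relative of the S-lemma, decides whether two forms are positive at a common vector. The closest predecessor of our result is a principle announced by Karow [3]: two real symmetric or Hermitian forms are positive definite on a common $k$-dimensional subspace if and only if each of their convex combinations has at least $k$ positive eigenvalues. Li and Sze [4] prove a related result for subspaces on which two Hermitian forms vanish. Our exact formulas for a general single operating point follow from Karow's principle, and we claim only their application.

**Many quadratic forms.** Agrachev and Lerario [5] compute the homology of solution sets of quadratic inequalities from the inertia of linear combinations. Lemma 1 below is an instance of their method. In quantum error correction, subspaces adapted to many forms are built by choosing mutually orthogonal vectors one at a time [6, 7]. With $2L$ forms, each such choice can cost $2L$ positive eigenvalues, so this procedure gives a threshold of about $2Lk$. Forcing matrix entries to vanish through a nonzero product of weights in cohomology is a known technique; see An and Đoković [8].

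**Positioning: simultaneous certification.** We choose all basis vectors at once inside the common positive cone, and evaluate the resulting obstruction by Dyson's constant-term identity [9]. This lowers the threshold to $L(k+1)$ for real forms and even $k$, and to $Lk$ for Hermitian forms. To our knowledge, both bounds are new for $L\ge2$ and $k\ge2$.

## 3 Problem Setting

An *operating point* is a pair $(J_T,J_{\rm full})$ of real $d\times d$ Jacobians, computed with frozen and with responsive attention weights. We are given $L$ such pairs, indexed by $\ell$. They may come from different prompts, different layers, or compositions of layers up to different depths. Put

$$J_G^\ell=J_{\rm full}^\ell-J_T^\ell,\qquad G_T^\ell=(J_T^\ell)^\top J_T^\ell-I,\qquad G_{\rm full}^\ell=(J_{\rm full}^\ell)^\top J_{\rm full}^\ell-I .$$

We use the Euclidean norm. A metric $M\succ0$ is covered by replacing each $J$ with $M^{1/2}JM^{-1/2}$. For a symmetric or Hermitian matrix $A$, we write $\lambda_j(A)$ for its $j$-th largest eigenvalue and $n_+(A)$ for its number of positive eigenvalues.

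**Definition 1 (Simultaneous Regime Switch).** Fix margins $\tau\in[0,1)$ and $\gamma\ge0$. A vector $v$ *switches* if, for every $\ell$,

$$\|J_T^\ell v\|^2<(1-\tau)\|v\|^2,\qquad \|J_{\rm full}^\ell v\|^2>(1+\gamma)\|v\|^2 .$$

Given a subspace $\mathcal E\subseteq\mathbb R^d$ of admissible perturbations, the *switching dimension* $d_\star$ is the largest dimension of a subspace of $\mathcal E$ whose nonzero vectors all switch.

Nothing is assumed about $\mathcal E$. Unless stated otherwise, $\mathcal E=\mathbb R^d$ and $\tau=\gamma=0$. The setting of [1] has $L=1$, zero margins, and $\mathcal E=\mathcal S$ with $G_T$ negative definite on $\mathcal S$.

## 4 Mechanism and Expressiveness of Gating

Consider a residual attention head $x_q\mapsto x_q+\sum_{i=1}^n\alpha_iW_{VO}x_i$, where $\alpha$ is the softmax of the scores $x_q^\top W_{QK}x_i$. Let $\mu$ and $\Sigma$ be the $\alpha$-weighted mean and covariance of the tokens. Differentiation in $x_q$ gives [1, Section 4.1]

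$$J_T=I+\alpha_qW_{VO},\qquad J_G=W_{VO}\Sigma W_{QK}^\top+\alpha_qW_{VO}(x_q-\mu)x_q^\top W_{QK}. \tag{1}$$

Both gating terms take values in $W_{VO}\operatorname{span}\{x_i-\mu\}$. With $H$ heads of width $d_h$, it follows that $\operatorname{rank}J_G\le H\min(d_h,n-1)$. A wide head with enough tokens can, by contrast, produce any pair of growth forms up to scale.

**Proposition 1 (Realizability).** *Every pair $(J_T,J_{\rm full})$ with $J_T-I$ invertible arises from a residual attention head. For any real symmetric $A,B$ and all small $\varepsilon>0$, some head has $G_T=-\varepsilon A$ and $G_{\rm full}=\varepsilon B$.*

The proof is in Appendix A.

> **Insight.** A criterion valid for all attention sublayers must handle arbitrary quadratic forms. More precise conclusions require extra structure, such as low gating rank.

## 5 Theory of Global Regime Switching

### 5.1 Spectral Certification on the Whole Space

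Let the columns of $P$ be an orthonormal basis of $\mathcal E$. Define

$$A_\ell=-P^\top G_T^\ell P-\tau I,\qquad A_{L+\ell}=P^\top G_{\rm full}^\ell P-\gamma I\qquad(1\le\ell\le L). \tag{2}$$

Then $Pu$ switches exactly when $u^\top A_iu>0$ for all $i\le 2L$. Let $\mathcal T$ be the probability simplex in $\mathbb R^{2L}$, and write $A(t)=\sum_it_iA_i$.

**Definition 2 (Switching Index).** The *index* of $A_1,\dots,A_{2L}$ is

$$r=\min_{t\in\mathcal T}n_+(A(t)).$$

For the matrices (2), we call it the *switching index*.

**Theorem 1 (Global Spectral Criterion).** *For any $L$ operating points, any $\mathcal E$ and any margins:*

*(a) $d_\star\le r$.*

*(b) If $k\ge2$ is even and $r\ge L(k+1)$, then $d_\star\ge k$. Consequently,*

$$\frac rL-3<d_\star\le r .$$

*(c) If $L=1$, then $d_\star=r$.*

To recover the results of [1], take $L=1$, $\mathcal E=\mathcal S$ and zero margins. In their notation, $A_1=C\succ0$, $A_2=R-C$ and $W=C^{-1/2}RC^{-1/2}$. The minimum defining $r$ is attained at $A_2$, so $r=\#\{i:\lambda_i(W)>1\}$. Part (c) then gives both their existence criterion and their dimension formula.

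Part (c) is an application of Karow's principle. Part (b) follows from the next theorem.

**Theorem 2 (Common Positive Subspaces).** *Let $A_1,\dots,A_{2L}$ be Hermitian matrices of index $r$, and let $k\ge1$.*

*(a) If $r\ge Lk$, they are all positive definite on a common complex subspace of dimension $k$.*

*(b) If they are real, $k$ is even and $r\ge L(k+1)$, they are all positive definite on a common real subspace of dimension $k$.*

The proof has two steps. A large index first forces the common positive cone to carry the homology class of a large projective subspace. A Chern class computation then finds vectors in that cone which are orthogonal for all $2L$ forms. Complete proofs of Theorems 2 and 1 are in Appendices B and C.

> **Insight.** A single weight vector $t$ certifies an upper bound on switching over the whole representation space. Theorem 1 shows that the best such certificate is accurate up to a factor $L$ and an additive constant, independently of the model width.

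### 5.2 Sharpness of the Criterion

The equality $d_\star=r$ fails as soon as $L\ge2$, and a loss proportional to $L$ is unavoidable.

**Theorem 3 (Near-Optimality).** *Let $L\ge2$ and $r,k\ge1$ satisfy*

$$4r+2<(2L+1)(k+1).$$

*Then there are $L$ residual attention heads on $\mathbb R^{2r}$, each at a suitable operating point, with switching index $r$ and $d_\star<k$.*

*Hence, for even $k$, the least threshold $r_0(L,k)$ on the index that always guarantees $d_\star\ge k$ satisfies*

$$\tfrac12L(k+1)\le r_0(L,k)\le L(k+1).$$

*For $L=2$, the Hermitian threshold $2k$ in Theorem 2(a) is optimal for every $k$.*

The real examples come from a dimension count and Proposition 1. The proof is in Appendix D.

### 5.3 Exact Reversal Severity

Suppose a $k$-dimensional switching subspace exists at zero margins. Keep $\gamma=0$, and let $\tau_k$ be the supremum of the margins $\tau$ for which $d_\star\ge k$. For $L=k=1$ and $\mathcal E=\mathcal S$, this is the quantity $\tau_{\max}$ that [1] bounds from below.

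Write $A_i^0$ and $r^0$ for the matrices (2) and their index at zero margins. Set

$$\sigma_j=\inf\Big\{\lambda_j\Big(\sum_{i=1}^{2L}w_iA_i^0\Big):\ w\ge0,\ w_1+\dots+w_L=1\Big\}.$$

**Corollary 1 (Reversal Severity).** *If $k$ is even and $r^0\ge L(k+1)$, then $\sigma_{L(k+1)}\le\tau_k\le\sigma_k$. If $L=1$ and $r^0\ge k\ge1$, then*

$$\tau_k=\inf_{w\ge0}\lambda_k\big(P^\top(wG_{\rm full}-G_T)P\big).$$

The proof is in Appendix C. For $k=1$, the last formula is the convex one-variable problem given by the S-lemma.

### 5.4 Exact Switching Dimension for Low-Rank Gating

We now take $\mathcal E=\mathbb R^d$ and zero margins. Let $\mathcal R_\ell$ be the range of $J_G^\ell$, let $\Pi_\ell$ be the orthogonal projector onto it, and put

$$\rho_\ell=\dim\mathcal R_\ell,\qquad \rho=\min_\ell\rho_\ell,\qquad \bar\rho=\sum_\ell\rho_\ell .$$

**Theorem 4 (Gating-Rank Law).** *One always has $d_\star\le r\le\rho$. Suppose in addition that:*

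*(i) for every nonzero $c\in\mathbb R^L$, the matrix $\sum_\ell c_\ell G_T^\ell$ has more than $3\bar\rho$ positive eigenvalues;*

*(ii) the map $\Phi v=(J_G^\ell v,\ \Pi_\ell J_T^\ell v)_{\ell\le L}$ is onto $\bigoplus_\ell(\mathcal R_\ell\oplus\mathcal R_\ell)$.*

*Then $d_\star=r=\rho$.*

The proof, in Appendix E, moves along $\ker\Phi$ to adjust the transport growth while leaving the gating correction fixed.

> **Insight.** Both hypotheses are unchanged when the gating Jacobians are multiplied by any $\theta\ne0$. In this regime, the switching dimension is therefore independent of the strength of gating. On a fixed contractive subspace, the operator $W$ of [1] tends to zero with $\theta$, so that test eventually detects no switching.

## 6 Examples and Scope

**Switching missed by the restricted test.** On $\mathbb R^{d/2}\oplus\mathbb R^{d/2}$, take

$$J_T=\operatorname{diag}(0,2I),\qquad J_{\rm full}=\operatorname{diag}(0,2\eta^{-1}I),\qquad 0<\eta<\tfrac12 .$$

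Proposition 1 realizes this pair. The negative eigenspace of $G_T$, which is the subspace suggested in [1], is the first summand. No vector there switches, so the dimension and the severity certificate of [1] are both zero. Yet every nonzero $v=(u,\eta u)$ satisfies

$$\frac{\|J_Tv\|^2}{\|v\|^2}=\frac{4\eta^2}{1+\eta^2}<1,\qquad \frac{\|J_{\rm full}v\|^2}{\|v\|^2}=\frac4{1+\eta^2}>3 .$$

Since also $d_\star\le n_+(-G_T)=d/2$, we get $d_\star=d/2$. Moreover, $\tau_{d/2}\to1$ as $\eta\to0$.

**An instance of the rank law.** Fix the ranks $\rho_\ell$, and split the coordinates into $L$ blocks of size $2(3\bar\rho+1)$. Let $J_T^\ell$ be diagonal, with equally many entries $2$ and $1/2$ on block $\ell$ and entries $-1$ elsewhere. The matrices $G_T^\ell$ have disjoint supports, so (i) holds. Each $J_T^\ell$ is invertible, so (ii) holds when the row and column spaces of the $J_G^\ell$ are in general position. Proposition 1 realizes these pairs.

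**Scope.** As in [1], all statements concern linearized dynamics. We report no experiments and do not assert that pretrained models satisfy the hypotheses of Theorem 4. For $L=1$, if $\det A(t)$ is not identically zero, $r$ can be computed by checking its roots in the segment $\mathcal T$ and the two endpoints. For general $L$, Theorem 1(b) is an existence result, and we claim no efficient algorithm.

## 7 Conclusion

The switching index controls regime switching on the whole representation space and across any finite family of operating points. It equals the switching dimension for one operating point and in the regime of Theorem 4. In general, it gives a guarantee whose threshold is optimal within a factor of two. Closing that factor, and finding the guaranteed subspaces efficiently, remain open.

---

# Supplementary Material

## A Realizability

**Proof of Proposition 1.** Use $n=2d+1$ tokens: $\pm e_1,\dots,\pm e_d$ and the query $x_q=0$. All scores vanish, so $\alpha_i=1/n$, $\mu=0$ and $\Sigma=(2/n)I$. Formula (1) becomes

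$$J_T=I+\tfrac1nW_{VO},\qquad J_G=\tfrac2nW_{VO}W_{QK}^\top .$$

The prescribed pair is obtained with

$$W_{VO}=n(J_T-I),\qquad W_{QK}^\top=\tfrac12(J_T-I)^{-1}(J_{\rm full}-J_T).$$

For the second claim, take $J_T=-(I-\varepsilon A)^{1/2}$ and $J_{\rm full}=(I+\varepsilon B)^{1/2}$. Then $J_T-I$ is negative definite, hence invertible. ∎

## B Common Positive Subspaces

### B.1 Standard Tools

Homology and cohomology have rational coefficients. All compact sets below are semialgebraic, so their sheaf and singular cohomology agree. We use the following facts from [9, 10, 11].

**(T1) Leray spectral sequence.** For a continuous map $\pi:Z\to Y$ of compact Hausdorff spaces, there is a spectral sequence $H^p(Y;R^q\pi_*\mathbb Q)\Rightarrow H^{p+q}(Z)$. The stalk of $R^q\pi_*\mathbb Q$ at $y$ is $H^q(\pi^{-1}(y))$. In particular, if all fibers are nonempty and contractible, then $H^*(Z)\cong H^*(Y)$.

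**(T2) Duality.** If $K$ is a compact semialgebraic subset of $X=\mathbb{CP}^{n-1}$, then $H^i(X,K)\cong H_{2n-2-i}(X\setminus K)$, compatibly with Poincaré duality on $X$. By Alexander duality, a compact subset of $\mathbb R^e$, $e\ge1$, has no cohomology in degrees $\ge e$.

**(T3) Top Chern class.** If sections of finitely many complex line bundles over a manifold have no common zero, the product of the first Chern classes of those bundles vanishes.

**(T4) Dyson's identity.** The constant term of $\prod_{a\ne b}(1-y_a/y_b)^L$ in $s$ variables is $(Ls)!/(L!)^s$. Equivalently, the coefficient of $\prod_a y_a^{L(s-1)}$ in $\prod_{a<b}(y_b-y_a)^{2L}$ is $\pm(Ls)!/(L!)^s$.

### B.2 Homology of the Common Positive Cone

Let $A_1,\dots,A_{2L}$ be Hermitian $n\times n$ matrices of index $r$. Put $X=\mathbb{CP}^{n-1}$, let $h\in H^2(X)$ be the hyperplane class, and define the open set

$$U=\{[z]\in X:\ z^*A_iz>0\text{ for all }i\}.$$

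The next lemma follows the method of [5].

**Lemma 1.** *For $0\le j\le r-L$, there is $\xi\in H_{2j}(U)$ with $\langle h^j|_U,\xi\rangle=1$.*

**Proof.** Let $K=X\setminus U$, and consider the compact set

$$Z=\{(t,[z])\in\mathcal T\times X:\ z^*A(t)z\le0\}.$$

Its projection to $X$ has image $K$, and the fibers over $K$ are convex. By (T1), $H^*(K)\cong H^*(Z)$.

Now consider the other projection $\pi:Z\to\mathcal T$. Fix $t$, and let $\nu(t)=n-n_+(A(t))\le n-r$. Write $z=z_++z'$ according to the positive and nonpositive spectral subspaces of $A(t)$. On $\pi^{-1}(t)$ we have $z'\ne0$. Shrinking $z_+$ to zero is therefore a deformation retraction of the fiber onto a linear subspace $\mathbb{CP}^{\nu(t)-1}$. The fiber is empty if $\nu(t)=0$.

It follows that the odd direct image sheaves vanish. The class $h^q$ defines a global section of $R^{2q}\pi_*\mathbb Q$. This section generates the one-dimensional stalk at every point of the closed set

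$$\mathcal T_q=\{t:\nu(t)>q\},$$

and all other stalks are zero. Thus $R^{2q}\pi_*\mathbb Q$ is the constant sheaf on $\mathcal T_q$, extended by zero, and $E_2^{p,2q}=H^p(\mathcal T_q)$.

The set $\mathcal T_q$ is empty for $q>n-r-1$. It is a compact subset of an affine space of dimension $2L-1$, so $H^p(\mathcal T_q)=0$ for $p>2L-2$ by (T2). Hence

$$H^i(K)=0\qquad\text{for } i>2(n-r+L-2).$$

Take $i=2(n-1-j)$. Since $j\le r-L$, we have $i\ge2(n-r+L-1)$, so $H^i(K)=0$. The map $H^i(X,K)\to H^i(X)$ is therefore onto. By (T2), so is $H_{2j}(U)\to H_{2j}(X)$. Let $\xi$ be a preimage of the class of a linear $\mathbb{CP}^j$. ∎

### B.3 Proof of Theorem 2

On a product $U^s$, let $\Lambda_a$ be the tautological line bundle of the $a$-th factor, and let $h_a=c_1(\Lambda_a^\vee)$ be the pullback of $h$. For $z_a\in\Lambda_a$ and $z_b\in\Lambda_b$:

- the expression $z_a^*A_iz_b$ defines a section of $\overline{\Lambda}_a^\vee\otimes\Lambda_b^\vee$, whose first Chern class is $h_b-h_a$;
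- the expression $z_a^\top A_iz_b$ defines a section of $\Lambda_a^\vee\otimes\Lambda_b^\vee$, whose first Chern class is $h_a+h_b$.

Let $\xi$ be as in Lemma 1, and let $f$ be a homogeneous polynomial of degree $sj$. By the Künneth formula,

$$\langle f(h_1,\dots,h_s),\ \xi\times\dots\times\xi\rangle=\text{the coefficient of }h_1^j\cdots h_s^j\text{ in }f. \tag{3}$$

**(a)** Take $s=k$ and $j=L(k-1)$, so that $j\le r-L$. If $k=1$, Lemma 1 shows that $U$ is nonempty, which is the claim.

Otherwise, consider the sections $z_a^*A_iz_b$ for all $a<b$ and $i\le 2L$. The product of their Chern classes is $\prod_{a<b}(h_b-h_a)^{2L}$, of degree $sj$. It is nonzero by (3) and (T4). By (T3), the sections have a common zero $([z_1],\dots,[z_k])\in U^k$. For $w=\sum_ac_az_a$ with $c\ne0$,

$$w^*A_iw=\sum_a|c_a|^2\,z_a^*A_iz_a>0\qquad\text{for all }i .$$

So the $z_a$ are independent and span the required subspace.

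**(b)** Take $s=k/2$ and $j=2Ls=Lk$, so that $j\le r-L$. For every $i\le2L$, consider the sections

$$z_a^*A_iz_b\quad(a<b),\qquad z_a^\top A_iz_b\quad(a\le b).$$

The product of their Chern classes is

$$f=\prod_a(2h_a)^{2L}\prod_{a<b}(h_b^2-h_a^2)^{2L},$$

of degree $2Ls^2=sj$. Apply (T4) with $y_a=h_a^2$. Since $2L+2L(s-1)=j$, the coefficient of $\prod_ah_a^j$ in $f$ is

$$\pm\,2^{2Ls}\,\frac{(Ls)!}{(L!)^s}\ne0 .$$

By (3) and (T3), the sections have a common zero $([z_1],\dots,[z_s])\in U^s$.

For $c\in\mathbb C^s$, put $w=\sum_ac_az_a$ and $v=\operatorname{Re}w$. Each $A_i$ is real symmetric, so $w^\top A_iw=0$ and

$$v^\top A_iv=\tfrac12\operatorname{Re}(w^\top A_iw)+\tfrac12w^*A_iw=\tfrac12\sum_a|c_a|^2\,z_a^*A_iz_a .$$

This is positive whenever $c\ne0$. The real-linear map $c\mapsto v$ is therefore injective. Its image has dimension $2s=k$, and every $A_i$ is positive definite on it. ∎

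## C The Global Criterion and Reversal Severity

### C.1 Proof of Theorem 1

**(a)** If all $A_i$ are positive definite on a subspace, so is every $A(t)$. The dimension of that subspace is then at most $n_+(A(t))$.

**(b)** Apply Theorem 2(b) to the matrices (2). If $r\ge3L$, the largest even $k\le r/L-1$ is at least $2$ and exceeds $r/L-3$. If $r<3L$, the displayed lower bound is negative and holds trivially.

**(c)** This is Karow's principle [3]. We include a proof for completeness.

Write $A=A_1$ and $B=A_2$, and assume $r\ge1$. By compactness, there is $\varepsilon>0$ with $\lambda_r((1-t)A+tB)\ge3\varepsilon$ on $[0,1]$. Replace $A,B$ by symmetric matrices within $\varepsilon$ of $A-\varepsilon I$ and $B-\varepsilon I$ in operator norm. The index remains at least $r$, and neither form increases. We may therefore assume that $A$ is invertible and $A^{-1}B$ has distinct eigenvalues, since such pairs are dense.

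Eigenvectors for distinct eigenvalues are orthogonal for both bilinear forms. The real space thus splits, orthogonally for both forms, into lines for real eigenvalues and planes for conjugate pairs.

On a plane with eigenvalue $\zeta\notin\mathbb R$ and eigenvector $z$, write $v=cz+\bar c\bar z$. The two forms equal $2\operatorname{Re}(c^2\beta)$ and $2\operatorname{Re}(c^2\beta\zeta)$, where $\beta=z^\top Az\ne0$. Every convex combination has exactly one positive eigenvalue on this plane, and some $c$ makes both forms positive.

Call a block *good* if it is such a plane, or a line on which both forms are positive. Let $g$ be the number of good blocks, and put $p=r-g$. If $p\le0$, choosing one common positive vector from each good block finishes the proof. Assume $p>0$.

Consider a remaining line, on whose generator the forms take values $(a,b)$.

- If $a>0\ge b$, the combination is positive exactly on $[0,l)$, where $l=a/(a-b)$.
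- If $b>0\ge a$, it is positive exactly on $(u,1]$, where $u=-a/(b-a)$.
- Otherwise it is never positive.

Order the endpoints as $l_1\ge l_2\ge\cdots$ and $u_1\le u_2\le\cdots$. Evaluation at $t=0$ and $t=1$ shows that each list has at least $p$ entries. Moreover, $u_{p+1-i}<l_i$ for $i\le p$. Otherwise, the number of positive eigenvalues at $t=l_i$ would be at most $g+(i-1)+(p-i)<r$.

Pair the line for $l_i$, with values $(a,b)$, with the line for $u_{p+1-i}$, with values $(a',b')$. The inequality between their endpoints reads $a'b<ab'$. For $\theta$ slightly larger than $-b/b'\ge0$, both $a+\theta a'$ and $b+\theta b'$ are then positive. So the span of each pair contains a common positive vector.

The $p$ pairs and the $g$ good blocks give $r$ common positive vectors, mutually orthogonal for both forms. Their span proves $d_\star\ge r$. ∎

### C.2 Proof of Corollary 1

Let $r(\tau)$ be the index at margins $(\tau,0)$. If $t_1+\dots+t_L=0$, then $A(t)$ does not depend on $\tau$. Otherwise, dividing by this sum gives $\sum_iw_iA_i^0-\tau I$, with $w$ as in the definition of $\sigma_j$. Every such $w$ arises in this way.

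Thus $r(\tau)\ge j$ implies $\tau\le\sigma_j$. Conversely, if $r^0\ge j$, then $0\le\sigma_j\le1$, and $r(\tau)\ge j$ whenever $0\le\tau<\sigma_j$.

Theorem 1(a) now gives $\tau_k\le\sigma_k$. Theorem 1(b) with $j=L(k+1)$, and Theorem 1(c) with $j=k$, give the two lower bounds. ∎

## D Sharpness

**Proof of Theorem 3.**

*Step 1: forms with no large common null subspace.* On $\mathbb R^r\oplus\mathbb R^r$, define

$$B_1(x,y)=\|x\|^2-\|y\|^2,\qquad B_j(x,y)=2x^\top C_jy\quad(2\le j\le2L-1).$$

We claim that the matrices $C_j$ can be chosen so that the $B_j$ do not all vanish on any $k$-dimensional subspace.

A $k$-dimensional subspace on which $B_1$ vanishes has a basis matrix $\binom XY$ with $X^\top X=Y^\top Y=I_k$. This matrix is unique up to the right action of $O(k)$. There are no such subspaces if $k>r$. For $k\le r$, they form a manifold of dimension

$$D=2rk-k(k+1)-\tfrac12k(k-1).$$

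For $j\ge2$, the form $B_j$ vanishes on such a subspace exactly when $X^\top C_jY$ is skew-symmetric. The map $C\mapsto X^\top CY$ is onto $\mathbb R^{k\times k}$. Each subspace therefore imposes $(L-1)k(k+1)$ independent linear conditions on the tuple $(C_j)$.

The pairs consisting of a subspace and a tuple that vanishes on it thus form a manifold of dimension

$$D+(2L-2)r^2-(L-1)k(k+1).$$

The hypothesis $4r+2<(2L+1)(k+1)$ is equivalent to $D<(L-1)k(k+1)$. So the projection of this manifold to the $(2L-2)r^2$-dimensional space of tuples has measure zero. This proves the claim.

*Step 2: passage to positivity.* For $0<\varepsilon<1$, put

$$A_j=B_j+\varepsilon I\quad(j<2L),\qquad A_{2L}=-\sum_{j<2L}B_j+\varepsilon I .$$

A combination $\sum c_jB_j$ is nonnegative on $\mathbb R^r\oplus0$ if $c_1\ge0$, and on $0\oplus\mathbb R^r$ if $c_1\le0$. Hence every $A(t)$ has at least $r$ positive eigenvalues. Since $n_+(A_1)=r$, the index is exactly $r$.

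Suppose a common positive subspace of dimension $k$ existed for every $\varepsilon$. Let $\varepsilon\to0$ and use compactness of the Grassmannian. On a limiting subspace, all the $B_j$ and $-\sum_jB_j$ are nonnegative. They must all vanish there, contradicting Step 1.

Fix an $\varepsilon$ for which no such subspace exists. Proposition 1 realizes the pairs $(A_\ell,A_{L+\ell})$, up to a common positive factor, as $(-G_T^\ell,G_{\rm full}^\ell)$. This proves the first assertion. It follows that

$$r_0(L,k)\ge\frac{(2L+1)(k+1)-2}4\ge\frac{L(k+1)}2 .$$

The upper bound on $r_0(L,k)$ is Theorem 1(b).

*Step 3: four Hermitian forms.* On $\mathbb C^r\oplus\mathbb C^r$, use $B_1$ together with $B_2=2\operatorname{Re}x^*y$ and $B_3=2\operatorname{Im}x^*y$. A $k$-dimensional subspace on which all three vanish has a basis matrix with $X^*X=Y^*Y=I_k$ and $X^*Y=0$. This forces $r\ge2k$.

Applying Step 2 over $\mathbb C$ with $r=2k-1$ gives four Hermitian forms of index $2k-1$ with no common positive subspace of dimension $k$. ∎

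## E The Gating-Rank Law

The next lemma combines a second-order argument in the spirit of the index lemma of [12] with a standard argument about locally linearly dependent operators [13].

**Lemma 2.** *Let $G_1,\dots,G_L$ be real symmetric $d\times d$ matrices, and let $Q_\ell$ be their compressions to a subspace $\mathcal W$. Suppose $n_+(\sum_\ell c_\ell Q_\ell)>L$ for every $c\ne0$. Then every translate $p+\mathcal W$ contains a vector $z$ such that*

1. *$-1<z^\top G_\ell z<0$ for all $\ell$;*
2. *the $L$ functionals $u\mapsto z^\top G_\ell u$ on $\mathcal W$ are linearly independent.*

**Proof.** By compactness,

$$\beta=\min_{\|c\|=1}\lambda_{L+1}\Big(-\sum_\ell c_\ell Q_\ell\Big)>0 .$$

Put $\delta=\beta/4$ and $c_\ell(z)=z^\top G_\ell z+\tfrac12$. Let $z$ minimize the coercive function $F(z)=\|c(z)\|^2+2\delta\|z\|^2$ on $p+\mathcal W$.

Take $u\in\mathcal W$ with $z^\top G_\ell u=0$ for all $\ell$. The coefficient of $\varepsilon^2$ in $F(z+\varepsilon u)$ must be nonnegative, so

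$$\sum_\ell c_\ell(z)\,u^\top G_\ell u+\delta\|u\|^2\ge0 .$$

These vectors $u$ form a subspace of codimension at most $L$ in $\mathcal W$. The Courant–Fischer theorem gives

$$\beta\|c(z)\|\le\lambda_{L+1}\Big(-\sum_\ell c_\ell(z)Q_\ell\Big)\le\delta .$$

Thus $\|c(z)\|\le1/4$, and condition 1 holds on a nonempty open subset of $p+\mathcal W$.

Next, choose $y\in\mathcal W$ to maximize the dimension $j$ of $\mathcal F=\operatorname{span}\{Q_\ell y\}$. Suppose $j<L$. Then some nontrivial combination $Q$ of the $Q_\ell$ satisfies $Qy=0$.

Choose a basis $Q_{i_1}y,\dots,Q_{i_j}y$ of $\mathcal F$. If $Qu\notin\mathcal F$ for some $u\in\mathcal W$, then for small $\varepsilon\ne0$ the $j+1$ vectors

$$Q_{i_1}(y+\varepsilon u),\ \dots,\ Q_{i_j}(y+\varepsilon u),\quad \varepsilon^{-1}Q(y+\varepsilon u)=Qu$$

are independent. This contradicts the choice of $y$. Hence $\operatorname{rank}Q\le j<L$, which contradicts the hypothesis.

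So $j=L$, and condition 2 holds at $p+\theta y$ for large $\theta$. The set where condition 2 fails is therefore a proper algebraic subset of $p+\mathcal W$. It cannot contain the open set where condition 1 holds. ∎

**Proof of Theorem 4.** Put $D_\ell=G_{\rm full}^\ell-G_T^\ell$. Then

$$v^\top D_\ell v=2\langle\Pi_\ell J_T^\ell v,\ J_G^\ell v\rangle+\|J_G^\ell v\|^2. \tag{4}$$

This form vanishes on $\ker J_G^\ell$, so $n_+(D_\ell)\le\rho_\ell$. Since $D_\ell=A_\ell+A_{L+\ell}$, we obtain $d_\star\le r\le\rho$.

Now assume (i) and (ii). The subspace $\mathcal N=\ker\Phi$ has codimension $2\bar\rho$. By (ii), there are vectors $p_1,\dots,p_\rho$ such that, for every $\ell$, all $\Pi_\ell J_T^\ell p_a$ vanish and $J_G^\ell p_1,\dots,J_G^\ell p_\rho$ are orthonormal. By (4), any choice of $z_a\in p_a+\mathcal N$ satisfies

$$z_a^\top D_\ell z_b=\delta_{ab}. \tag{5}$$

We choose the $z_a$ inductively so that:

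- $z_a^\top G_T^\ell z_b=0$ for all $b<a$ and all $\ell$;
- $-1<z_a^\top G_T^\ell z_a<0$ for all $\ell$;
- the functionals $u\mapsto z_b^\top G_T^\ell u$, for $b\le a$ and $\ell\le L$, are independent on $\mathcal N$.

Suppose $z_1,\dots,z_{a-1}$ have been chosen. By independence, some $p\in p_a+\mathcal N$ satisfies $z_b^\top G_T^\ell p=0$ for all $b<a$ and all $\ell$. Let $\mathcal W\subseteq\mathcal N$ be the common kernel of these $L(a-1)$ functionals. Since $La\le L\rho\le\bar\rho$, its codimension in $\mathbb R^d$ is

$$2\bar\rho+L(a-1)\le3\bar\rho-L .$$

Restriction to a subspace lowers $n_+$ by at most its codimension. By (i), Lemma 2 therefore applies to the matrices $G_T^\ell$ and gives $z_a\in p+\mathcal W$.

The first two properties hold by construction. The third holds because the earlier functionals vanish on $\mathcal W$, while the $L$ new ones are independent there. This completes the induction.

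By (5), the vectors $z_1,\dots,z_\rho$ are independent. In this basis, each form $G_T^\ell$ is diagonal with entries in $(-1,0)$. Each form $G_{\rm full}^\ell=G_T^\ell+D_\ell$ is diagonal with entries in $(0,1)$. Every nonzero vector in their span therefore switches, and $d_\star\ge\rho$. ∎
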